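# How Far One Can Go in Proving the Sparsity of Interaction Primitives in DNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how much sparsity follows from the three conditions that Ren, Gao, Shen and Zhang (2024) proposed for a deep neural network (DNN) with $n$ input variables. The conditions are that (i) no interaction has order above $M$, (ii) the average output increases as variables are unmasked, and (iii) it increases with exponent at most $p$. Their bound on the number of salient interactions is $O(n^{p+\delta}/|\eta|)$, where the excess exponent $\delta$ and the cancellation ratio $\eta$ depend on the network.

We give worst-case bounds and matching constructions. For fixed $M$, the exponent depends only on $a=\lfloor p\rfloor$. Without cancellation, the worst case is $\Theta(n^a)$. With arbitrary cancellation, and with the conditions imposed on every masked sample, it is $\Theta(n^{2a-1})$. Thus the guarantee is linear for every $p<2$ and jumps to cubic at $p=2$. We also determine the dependence on $M$ at a fixed large order, up to constants in the first setting and, for integer $p$, up to logarithms in the second. In both settings the guarantee disappears at $M=\sqrt n$.

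## 1 Introduction

A central question in explainable AI is whether the output of a DNN can be explained by a few interactions between input variables. Ren et al. (2024) proposed the three conditions above as the reason that it can. They bounded the signed sum of the interactions of each order by $O(n^{p+\delta})$, and divided by a cancellation ratio $\eta$ to bound the number of salient interactions. They left two tasks open: to tighten this bound, and to identify when sparsity fails.

Two features of their bound make its strength hard to assess. The estimate for $\delta$ involves coefficients defined from the very sums being bounded. The ratio $\eta$ is not controlled by the conditions at all. We therefore ask: *in terms of $n$, $M$ and $p$ alone, how many salient interactions do the three conditions allow?*

Let $a=\lfloor p\rfloor$. For a small constant threshold and sufficiently large $k$ and $M$, the answers are as follows.

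| Setting | All orders, fixed $M$ | Fixed order $k$, $M\le\sqrt n$ |
|---|---|---|
| Conditions on one sample, no cancellation | $\Theta(n^a)$ | $\Theta(n^aM^{2(k-a)})$ |
| Conditions on all masked samples, any cancellation | $\Theta(n^{2a-1})$ | $\widetilde\Theta(n^{2a-1}M^{2(k+1-2a)})$ for integer $p$ |

Here $\widetilde\Theta$ hides powers of $\log n$. Every lower bound is attained by a function that satisfies the conditions on *all* inputs in $[0,1]^n$. For example, one such function has $p=2$, $M=6$, and $\Omega(n^3)$ interactions above the 5% threshold used by Ren et al.

## 2 Related work

• *Proving the sparsity of interactions.* The closest work is Ren et al. (2024), whose conditions are still used to justify interaction-based explanations (Li et al., 2026). Zhang, Ren and Lou (2026) study AND-OR interactions under monotonicity and smoothness of the average output. Their bound also divides by a cancellation ratio, which they measure empirically. Grabisch and Miranda (2015) give exact bounds on individual interactions of monotone set functions.

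• *Counting large coefficients of bounded polynomials.* The Boolean Bohnenblust–Hille inequality (Defant et al., 2019) is now known with polynomial constants (Ivanisvili, 2026; Slote et al., 2026). For fixed $M$ and outputs of size $n^p$, it allows $O(n^{2pM/(M+1)})$ interactions of unit size. At $p=1.5$ and $M=9$ this is $O(n^{2.7})$, whereas Theorem 2 gives $O(n)$ under its hypotheses. Iyer et al. (2021) bound the Fourier levels of bounded polynomials in terms of both degree and dimension.

• *Techniques that we borrow.* Symmetrization, Markov's inequality and the scale $\sqrt n$ are familiar from the approximate degree of OR (Nisan and Szegedy, 1994). Theorem 2(a) uses the mixed-norm argument of Littlewood (1930), with a gradient estimate as in Filmus et al. (2016). Our random signs follow the Kahane–Salem–Zygmund method (Kahane, 1985). Inequality (6) is a variant of the self-bounding property (Boucheron et al., 2013). The main new steps are the rounding of $p$ (Lemma 2), an inequality with sharp dependence on the degree (Lemma 4), and constructions that obey the conditions everywhere.

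## 3 The integer part of $p$ governs the sparsity of interactions

### 3.1 Overview of interactions and the three conditions

• **Definition.** Let $v$ be a network with scalar output, and let $x$ be a sample with variables $N=\{1,\dots,n\}$, where $n\ge3$. The masked sample $x_T$ keeps the variables in $T$ and sets the others to their baseline values. Put

$$u(T)=v(x_T)-v(x_\emptyset),\qquad I(S)=\sum_{T\subseteq S}(-1)^{|S|-|T|}u(T).$$

We call $I(S)$ the Harsanyi interaction of $S$, and $|S|$ its order. We identify $u$ with the multilinear polynomial $u(z)=\sum_S I(S)\prod_{i\in S}z_i$. For $z\in[0,1]^n$, this is the mean of $u(T)$ when $T$ contains each $i$ independently with probability $z_i$. Write

$$\bar u^{(m)}=\mathbb E_{|T|=m}[u(T)],\qquad A^{(k)}=\sum_{|S|=k}I(S),\qquad \eta^{(k)}=\frac{A^{(k)}}{\sum_{|S|=k}|I(S)|}.$$

Let $I_{\max}=\max_S|I(S)|$, which we assume is positive. An interaction is *salient* at threshold $\theta$ if $|I(S)|\ge\theta I_{\max}$. Let $R^{(k)}_\theta$ count the salient interactions of order $k$, and let $R_\theta=\sum_kR_\theta^{(k)}$.

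• **The conditions.** These are Assumptions 1-$\alpha$, 2 and 3 of Ren et al. (2024).

**Condition 1.** $I(S)=0$ whenever $|S|>M$.

**Condition 2.** $\bar u^{(m')}\le\bar u^{(m)}$ for $0\le m'\le m\le n$.

**Condition 3.** $\bar u^{(m')}\ge(m'/m)^p\,\bar u^{(m)}$ for $1\le m'\le m\le n$.

Except in Scenario 4, we take $p\ge1$ and write $a=\lfloor p\rfloor$. The letters $c$ and $C$ denote positive constants that depend only on their subscripts and may change between occurrences.

• **Where the conditions are imposed.** We say that they hold *hereditarily* if they hold on every masked sample $x_T$. The set function of that sample is $S\mapsto u(S\cap T)$, for $S\subseteq N$. This is stronger than imposing the conditions on $x$ alone. It is automatic if the network satisfies them on a domain closed under masking.

Like Ren et al., we place no restriction on the architecture. We call a multilinear polynomial $v$ of degree at most $M$, with baseline $0$, *admissible* if it satisfies the conditions at every $x\in[0,1]^n$. We count its interactions at $x=(1,\dots,1)$. All its derivatives of order above $M$ vanish, so it also satisfies their stronger Assumption 1-$\beta$.

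### 3.2 Proving optimal bounds on the number of interactions

• **Case 1: Cancellation is limited.** We first find the optimal bound on the signed sums.

**Theorem 1** (Proven in Appendices B.1 and B.4). *Let $M\le\sqrt n$.*

*(a) If the conditions hold on $x$, then for every $k\ge1$,*
$$|A^{(k)}|\le C_p\,n^aM^{2(k-a)}\,\bar u^{(1)}.$$

*(b) Let $k>a$ and $M\ge6k^2$. There is an admissible network whose nonzero interactions of order $k$ all have the same sign, and for which*
$$R^{(k)}_\theta\ge c_k\,n^aM^{2(k-a)}.$$
*Here $\theta>0$ depends only on $k$.*

Since $\bar u^{(1)}\le I_{\max}$, part (a) gives
$$R_\theta^{(k)}\le \frac{C_p\,n^aM^{2(k-a)}}{\theta|\eta^{(k)}|}.$$
Part (b) attains both this bound and part (a), up to constants, with $|\eta^{(k)}|=1$. The worst-case value of the exponent $p+\delta$ at order $k$ is therefore
$$\lfloor p\rfloor+2(k-\lfloor p\rfloor)\log_nM+o(1).$$

• **Case 2: Cancellation is arbitrary.** Conditions on a single sample now give no sparsity, as Scenario 1 below shows. Hereditary conditions do, and $\eta$ disappears from the bound.

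**Theorem 2** (Proven in Appendices B.2 and B.4). *Let $M\le n$.*

*(a) If the conditions hold hereditarily, then*
$$\theta^2R_\theta\le I_{\max}^{-2}\sum_SI(S)^2\le C_p\,C^M\,n^{2a-1}.$$

*(b) If $M\ge2a+2$, there is an admissible network with*
$$R_\theta\ge c_a\,2^M(n/M)^{2a-1},$$
*where $\theta>0$ depends only on $a$. For $p=2$ and $M=6$, one may take $\theta=1/12$.*

The factor exponential in $M$ is needed only when all orders are counted together. At a fixed order the dependence is polynomial.

**Theorem 3** (Proven in Appendices B.3 and B.4). *Let $M\le\sqrt n$.*

*(a) If the conditions hold hereditarily, then for every $k\ge1$,*
$$\theta^2R^{(k)}_\theta\le I_{\max}^{-2}\sum_{|S|=k}I(S)^2\le C_{k,p}(\log n)^{C_k}M^{4(p-a)}\cdot n^{2a-1}M^{2(k+1-2a)}.$$

*(b) Let $M\ge6k^2$. Suppose that $k\ge2a+2$, or that $a=1$ and $k\ge2$. There is an admissible network with*
$$R_\theta^{(k)}\ge c_k\,n^{2a-1}M^{2(k+1-2a)},$$
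*where $\theta>0$ depends only on $k$.*

For integer $p$, the two parts match up to logarithms. The worst-case *fraction* of salient $k$-sets is then $(M^2/n)^{k-p}$ without cancellation and $(M^2/n)^{k+1-2p}$ with it.

### 3.3 When do the conditions fail to give sparsity?

**Scenario 1.** Suppose that the conditions are checked on only one sample. Set all first-order interactions to $1$. At each order $2\le k\le M$, assign values $\pm1$ with sum zero, leaving one interaction at zero if necessary. Then
$$\bar u^{(m)}=\sum_k\binom mk\binom nk^{-1}A^{(k)}=m.$$
The conditions hold with $p=1$. Yet all but at most $M$ interactions of orders $1,\dots,M$ have maximal strength.

**Scenario 2.** Suppose that $p$ reaches $2$. The last example in Theorem 2 is

$$u(T)=|T|^2+|T|-\frac1n\binom{|T|}3+\frac16Q(T),\tag{1}$$

where $Q$ is a suitable signed sum of $\Omega(n^3)$ monomials of degree six. Its signed sums are $O(n^2)$, but it has $\Omega(n^3)$ salient interactions. Hence $\eta$ cannot simply be deleted from the bound of Ren et al., even if the conditions hold on every input.

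**Scenario 3.** Suppose that $M$ grows with $n$. By Theorem 2, for small $\theta$ the worst-case total under hereditary conditions is polynomial in $n$ exactly when $M=O(\log n)$. By Theorem 1(b), once $M\ge\sqrt n$, a constant fraction of all $k$-sets can be salient for any fixed $k\ge2$. This happens even with $p=1$ and no cancellation.

**Scenario 4.** Suppose that $p<1$ and $\bar u^{(1)}>0$. Then
$$A^{(2)}=\binom n2\big(\bar u^{(2)}-2\bar u^{(1)}\big)\le-(2-2^p)\binom n2\bar u^{(1)}.$$
The conditions also hold with exponent $1$, so Theorem 1(a) forces $M\ge c\sqrt{(2-2^p)n}$. For large $n$, a fixed sublinear exponent is therefore incompatible with low order.

## 4 Significance of the optimal bounds

• Ren et al. report values of $p$ between about $0.9$ and $1.5$. For fixed $M$ and any $p<2$, hereditary conditions give $O(n)$ salient interactions without any assumption on cancellation. Additive networks show that this cannot be improved.

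• The guarantee does not require the conditions to hold exactly. The proof of Theorem 2(a) shows that Condition 1 and the bound $|u(T)|\le B|T|^a$ already imply $\sum_SI(S)^2\le C^MB^2n^{2a-1}$.

• A stronger sparsity theorem needs a further property of trained networks. Our examples already meet all three conditions on every input.

## 5 Conclusion, discussions, and future challenges

We have found the optimal exponent of $n$ that the three conditions yield for bounded $M$, with and without cancellation, and have located their failure at $M=\sqrt n$. The results are asymptotic and concern exact Harsanyi interactions. They do not contradict the sparsity measured at $n=10$, and they do not address denoised AND-OR decompositions.

Three gaps remain:

1. Theorem 3(a) loses logarithmic factors, and a further factor $M^{4(p-a)}$ for noninteger $p$.
2. For $a\ge2$, Theorem 3(b) does not cover the orders $k\le2a+1$.
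3. The base of the exponential in Theorem 2 is undetermined.

## Appendix A Classical facts used in the proofs

In (F1) and (F2), $P$ is a real polynomial of degree at most $d$ (see Borwein and Erdélyi, 1995).

**(F1)** *Markov's inequality.* We have $\max_{[0,1]}|P'|\le2d^2\max_{[0,1]}|P|$.

**(F2)** *Bernstein's lemma.* For complex $\zeta$, we have $|P(\zeta)|\le|\zeta+\sqrt{\zeta^2-1}|^d\max_{[-1,1]}|P|$, with the branch of modulus at least $1$. Taking $\zeta=2t-1$ with $|t|=1$, Cauchy's estimate bounds every coefficient of $P(t)$ by $7^d\max_{[0,1]}|P|$.

**(F3)** *Hypercontractivity* (O'Donnell, 2014, Theorem 9.22). A function $g$ of degree at most $d$ on the uniform Boolean cube satisfies $\|g\|_2\le e^d\|g\|_1$.

**(F4)** *Bernstein's inequality in Hilbert space* (Pinelis, 1994). Let $X_i$ be independent centered vectors with $\|X_i\|\le B$ and $\sum_i\mathbb E\|X_i\|^2\le V$. Then
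$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{2V+2B\lambda}\Big).$$

**(F5)** *The Fejér polynomial.* Define $F_d(\sin^2\alpha)=\sin^2(d\alpha)/(d^2\sin^2\alpha)$. Then $F_d(t)=\prod_{i=1}^{d-1}(1-t/t_i)$, where $t_i=\sin^2(i\pi/d)$ and $\sum_i1/t_i=(d^2-1)/3$. Consequently,
$$0\le F_d(t)\le\min\{1,(d^2t)^{-1}\}\ \text{ on }[0,1],\qquad |F_d(t)|\ge2/3\ \text{ for complex }|t|\le d^{-2}.$$

We write $\Delta$ for the forward difference and $\mathbf 1_T$ for the indicator vector of $T$.

## Appendix B Proof of theorems

### B.1 Proof of Theorem 1(a) in the main paper

We begin with two lemmas on polynomials in one variable.

**Lemma 1.** *Let $r\ge0$. Suppose that $P(t)=\sum_{j=0}^MA_jt^j$ satisfies $|P(t)|\le B(1+M^2t)^r$ on $[1/(4M^2),1/2]$. Then $|A_j|\le C_rBM^{2j}$ for all $j\ge0$.*

*Proof.* The polynomial $PF_M^{\lceil r\rceil}$ has degree at most $(r+2)M$ and is bounded by $2^{\lceil r\rceil}B$ on the interval. The increasing affine map from this interval onto $[-1,1]$ sends the disc $|t|\le M^{-2}$ to within $10M^{-2}$ of $-1$. There, $|\zeta+\sqrt{\zeta^2-1}|\le1+21/M$. By (F2) and (F5), $|P|\le C_rB$ on the disc. Cauchy's estimate finishes the proof. ∎

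**Lemma 2.** *Suppose that $P(t)=\sum_{j=1}^MA_jt^j$ satisfies $0\le tP'(t)\le pP(t)$ on $[0,1]$. Put $B=P(M^{-2})$. Then*
$$|A_k|\le C_pBM^{2k}\ \text{ for all }k,\qquad B\le C_p\sum_{j=1}^a|A_j|M^{-2j}.$$

*Proof.* The function $P$ is nondecreasing and $P(t)/t^p$ is nonincreasing. Hence $0\le P(t)\le B(1+M^2t)^p$, and Lemma 1 gives the first claim. For $0<\varepsilon\le1/2$, it follows that
$$\varepsilon^pB\le P(\varepsilon M^{-2})\le\sum_{j=1}^a|A_j|M^{-2j}+2C_p\varepsilon^{a+1}B.$$
Since $a+1>p$, we can choose $\varepsilon$, depending only on $p$, so that the last term is at most $\varepsilon^pB/2$. This gives the second claim. ∎

*Proof of Theorem 1(a).* Let $X\sim\mathrm{Bin}(n,t)$ and
$$P(t)=u(t\mathbf 1_N)=\sum_kA^{(k)}t^k=\mathbb E\,\bar u^{(X)}.$$
Differentiation gives $tP'(t)=\mathbb E[X(\bar u^{(X)}-\bar u^{(X-1)})]$, where $X=0$ contributes zero. Conditions 2 and 3 give
$$0\le m(\bar u^{(m)}-\bar u^{(m-1)})\le m\big(1-(1-1/m)^p\big)\bar u^{(m)}\le p\,\bar u^{(m)}.$$
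Therefore
$$0\le tP'(t)\le pP(t)\quad\text{on }[0,1].\tag{2}$$

We also have $A^{(j)}=\binom nj\sum_{m=0}^j(-1)^{j-m}\binom jm\bar u^{(m)}$ and $0\le\bar u^{(m)}\le m^p\bar u^{(1)}$. Thus $|A^{(j)}|\le C_pn^j\bar u^{(1)}$ for $j\le a$. Since $n\ge M^2$, Lemma 2 gives $|A^{(k)}|\le C_pM^{2k}(n/M^2)^a\bar u^{(1)}$. ∎

### B.2 Proof of Theorem 2(a) in the main paper

In this subsection and the next, we normalize $I_{\max}=1$.

**Lemma 3.** *If the conditions hold hereditarily, then $0\le u(T)\le C_pM^{2(p-a)}|T|^a$ for all $T$.*

*Proof.* Let $m=|T|\ge1$. The conditions on $x_T$ show that $P(t)=u(t\mathbf 1_T)$ satisfies (2). In particular, $u(T)=P(1)\ge0$. The $j$-th coefficient of $P$ has magnitude at most $\binom mj$.

If $m\le M^2$, then $P(1)\le m^pP(1/m)\le e\,m^p\le eM^{2(p-a)}m^a$. If $m>M^2$, then Lemma 2 gives $P(1)\le M^{2p}P(M^{-2})\le C_pM^{2p}(m/M^2)^a$. ∎

*Proof of Theorem 2(a).* By Lemma 3, $|u(T)|\le B|T|^a$ with $B=C_pM^2$. Fix $1\le k\le M$ and a nonempty set $T$. Let $u_k$ be the homogeneous part of $u$ of degree $k$, with the variables outside $T$ set to zero. For $z\in[0,1]^T$, the value $u_k(z)$ is a coefficient of $t\mapsto u(tz)$. By (F2),
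$$|u_k(z)|\le H:=7^MB|T|^a.$$

Fix $y\in\{0,1\}^T$ and $U\subseteq T$. Apply (F1) along the segment from $y$ to the vertex obtained by flipping the coordinates in $U$. This gives $|\sum_{i\in U}(1-2y_i)\partial_iu_k(y)|\le2k^2H$. Taking the positive and negative terms separately, we obtain
$$\sum_{i\in T}|\partial_iu_k(y)|\le4k^2H.$$

Let $d_T(i)$ be the sum of $I(S)^2$ over the $k$-sets with $i\in S\subseteq T$. The Fourier coefficients of $\partial_iu_k$ at level $k-1$ are $\pm2^{1-k}I(S)$ for these sets. Averaging over $y$ and applying (F3) therefore gives
$$\sum_{i\in T}\sqrt{d_T(i)}\le4k^2(2e)^kH.$$
Hence some $i\in T$ has $d_T(i)\le C^MB^2|T|^{2a-2}$.

Start from $T=N$ and repeatedly delete such a variable. Each $k$-set is counted once, when its first variable is deleted. Thus $\sum_{|S|=k}I(S)^2\le C^MB^2n^{2a-1}$. Summing over $k$ and enlarging $C$ finishes the proof. ∎

### B.3 Proof of Theorem 3(a) in the main paper

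The preceding argument loses too much in $M$. We instead test the coefficients against an arbitrary array and lower the order one step at a time.

Let $K=(K_S)_{|S|=k}$ be a real array, and let $f$ be a multilinear polynomial with coefficients $f_S$. Define
$$\langle K,f\rangle=\sum_{|S|=k}K_Sf_S,\qquad w(U)=\sum_{S\supseteq U}K_S^2,\qquad\mu(K)=\max_i\sqrt{w(\{i\})}.$$
We call $w(U)$ the *weight* of $U$, and write $\|K\|$ for the Euclidean norm. The symbol $\lesssim$ hides a factor $C_k(\log n)^{C_k}$.

**Lemma 4.** *Let $n\ge\max\{3,M^2\}$ and $b\ge0$. Suppose that $f$ has at most $n$ variables and degree at most $M$, and that $|f(T)|\le b+|T|$ for all $T$. Then*
$$|\langle K,f\rangle|\lesssim M^{k+1}b\,\mu(K)+M^{k-1}\sqrt n\,\|K\|.\tag{3}$$

*Proof.* We use induction on $k$.

**The case $k=1$.** For every set $U$,
$$|f(t\mathbf 1_U)|\le b+t|U|\le(b+|U|/M^2)(1+M^2t).$$
Lemma 1 gives $|\sum_{i\in U}f_{\{i\}}|\le C(M^2b+|U|)$. Integrate this over the level sets $\{i:K_i>\lambda\}$ and $\{i:K_i<-\lambda\}$, for $0<\lambda<\mu(K)$. Since $\sum_i|K_i|\le\sqrt n\|K\|$, we obtain (3).

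**Reductions for $k\ge2$.** Restricting $K$ to a subfamily of sets does not increase the right side of (3). Assign the variables independently and uniformly to parts $V_1,\dots,V_k$. A given $k$-set meets every part with probability $k!/k^k$. By averaging, we may assume that every set in the support of $K$ has exactly one variable in each part.

Scale so that $\mu(K)=1$, and hence $\|K\|\ge1$. Put
$$\Xi=M^{k+1}b+M^{k-1}\sqrt n\,\|K\|.$$
Call a variable *heavy* if its weight exceeds $1/4$. Call a pair *heavy* if its weight exceeds $M^{-2}$. Let $K^0$ be the restriction of $K$ to sets containing a heavy variable or a heavy pair.

It suffices to prove $|\langle K^0,f\rangle|\lesssim\Xi$. Indeed, $\mu(K-K^0)\le1/2$, and we may repeat the argument on the rescaled remainder. After $\lceil k\log_2n\rceil$ rounds, every remaining entry has magnitude at most $n^{-k}$. Since $|f_S|\le2^k(b+k)$, these entries contribute at most $2^k(b+k)\lesssim\Xi$.

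Split $K^0$ into $O(k^2\log n)$ restrictions $J$ with disjoint supports, each belonging to one of the following two cases. Sets containing a heavy pair go to Case 1, and the others go to Case 2. Throughout, $w$ refers to $K$.

**Case 1: Contracting pairs.** There are two parts, say $V_1$ and $V_2$, and a power of two $s$ with $1\le s\le M^2$, with the following property. Every set in the support of $J$ meets $V_1\cup V_2$ in a pair $\sigma$ with $1/(2s)<w(\sigma)\le1/s$.

These pairs form a graph of maximum degree less than $2s$. Mark each pair independently with probability $1/(8s)$, and retain the marked pairs that meet no other marked pair. The retained pairs form a matching. Each $\sigma$ is retained with probability $\pi_\sigma\ge1/(16s)$.

For each retained pair $\sigma=\{i,j\}$, draw independent uniform bits $\alpha_i,\alpha_j$. Substitute $z_i=\alpha_iz_\sigma$ and $z_j=\alpha_jz_\sigma$, where $z_\sigma$ is a new Boolean variable. Set the other variables of $V_1\cup V_2$ to zero. The resulting function $f'$ has degree at most $M$, and $|f'(T)|\le2(b+|T|)$.

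For a $(k-2)$-set $S'$ outside $V_1\cup V_2$, the coefficient of $f'$ on the variable $z_\sigma$ together with $S'$ is
$$\alpha_i\alpha_jf_{S'\cup\{i,j\}}+\alpha_if_{S'\cup\{i\}}+\alpha_jf_{S'\cup\{j\}}.$$
Define an array $J'$ of order $k-1$ by giving this set the entry
$$4(2\alpha_i-1)(2\alpha_j-1)J_{S'\cup\{i,j\}}/\pi_\sigma,$$
and giving all other sets the entry zero. Averaging over the bits removes the last two terms of the coefficient. Therefore
$$\mathbb E\langle J',f'\rangle=\langle J,f\rangle,\qquad\mathbb E\|J'\|^2\le256s\|K\|^2.$$

In $J'$, a new variable has weight at most $Cs$. An old variable $l$ has weight at most
$$Cs^2\sum_{\sigma\text{ marked}}w(\sigma\cup\{l\}).$$
This sum has independent terms in $[0,1/s]$ and mean at most $1/(8s)$. By (F4) and a union bound over $l$, we get $\mathbb E\mu(J')^2\le Cs\log n$. Apply the induction hypothesis to $f'/2$ and use $s\le M^2$:
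$$|\langle J,f\rangle|\lesssim M^kb\,\mathbb E\mu(J')+M^{k-2}\sqrt n\,\mathbb E\|J'\|\lesssim\Xi.$$

**Case 2: Sampling heavy variables.** No set in the support of $J$ contains a heavy pair, and each contains a heavy variable from one fixed part, say $V_1$.

Let $H$ be the set of heavy variables in $V_1$. Then $|H|\le\min\{n,4\|K\|^2\}$. Since $M\le\sqrt n$,
$$\frac{|H|}{M^2}+\frac{\sqrt{|H|}}M\le\frac{4\sqrt n\,\|K\|}{M^2}.\tag{4}$$

Fix $t\in[1/(4M^2),1/2]$. Let $Y$ contain each element of $H$ independently with probability $t$. For $T$ and $S'$ disjoint from $V_1$, with $|S'|=k-1$, put
$$f'(T)=f(Y\cup T),\qquad\xi_i=\frac{\mathbf 1[i\in Y]-t}{t(1-t)},\qquad J'_{S'}=\sum_{i\in H}\xi_iJ_{S'\cup\{i\}}.$$
Then $|f'(T)|\le(b+|Y|)+|T|$.

Write $\partial_S=\prod_{i\in S}\partial_i$, so that $f'_{S'}=\partial_{S'}f(\mathbf 1_Y)$. Every multilinear $g$ satisfies $\mathbb E[\xi_ig(\mathbf 1_Y)]=\partial_ig(t\mathbf 1_H)$. Hence
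$$\mathbb E\langle J',f'\rangle=P(t):=\sum_SJ_S\,\partial_Sf(t\mathbf 1_H).$$
The polynomial $P$ has degree at most $M$, and $P(0)=\langle J,f\rangle$.

The $\xi_i$ are independent and centered, with $|\xi_i|\le4M^2$ and $\mathbb E\xi_i^2\le8M^2$. Thus $\mathbb E\|J'\|^2\le8M^2\|K\|^2$.

For a variable $l$, the vector $(J'_{S'})_{S'\ni l}$ is a sum of independent centered vectors indexed by $i\in H$. Each has norm at most $4M$, because the support of $J$ contains no heavy pair. Their total variance is at most $8M^2$. By (F4) and a union bound, $\mathbb E\mu(J')^2\le CM^2\log^2n$.

Finally, (4) gives
$$(\mathbb E|Y|^2)^{1/2}\le t|H|+\sqrt{t|H|}\le(1+M^2t)\frac{4\sqrt n\,\|K\|}{M^2}.$$
The induction hypothesis and the Cauchy–Schwarz inequality now yield
$$|P(t)|\lesssim M^k\,\mathbb E[(b+|Y|)\mu(J')]+M^{k-2}\sqrt n\,\mathbb E\|J'\|\lesssim(1+M^2t)\,\Xi.$$
By Lemma 1, $|P(0)|\lesssim\Xi$. This completes the induction. ∎

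*Proof of Theorem 3(a).* Let $B=C_pM^{2(p-a)}\ge1$ be the factor in Lemma 3. Put $\nu=n/M^2\ge1$ and $W_k=\sum_{|S|=k}I(S)^2$. Allowing the hidden constant to depend on $p$, we prove by induction on $k$ that
$$W_k\lesssim B^2\nu^{2a-1}M^{2k}.\tag{5}$$
If $\nu<k$, this follows from $W_k\le n^k\le k^kM^{2k}$. Assume that $\nu\ge k$.

Put $\omega(j)=F_M(j/n)^{a-1}$ and $f(T)=\omega(|T|)u(T)$. Then $f$ has degree at most $aM$, and (F5) gives $|f(T)|\le B\nu^{a-1}|T|$. Apply Lemma 4 to $f/(B\nu^{a-1})$ with $b=0$, $K_S=f_S$, and parameters $aM$ and $a^2n$. We obtain
$$\sum_{|S|=k}f_S^2\lesssim B^2\nu^{2a-2}M^{2k-2}n=B^2\nu^{2a-1}M^{2k}.$$

For $|S|=k$, Möbius inversion gives
$$f_S=\sum_{U\subseteq S}\big(\Delta^{k-|U|}\omega\big)(|U|)\,I(U).$$
The coefficient of $I(S)$ is $\omega(k)\ge(2/3)^{a-1}$. By repeated use of (F1), each difference of order $l$ in this sum has magnitude at most $(2a^2/\nu)^l$. Solve for $I(S)$, square, and sum over $S$. Each $j$-set lies in at most $n^{k-j}$ sets $S$, so
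$$W_k\le C_{k,p}\Big(\sum_{|S|=k}f_S^2+\sum_{j=1}^{k-1}(n/\nu^2)^{k-j}W_j\Big).$$
Since $n/\nu^2\le M^2$, the induction hypothesis gives (5). ∎

### B.4 Proof of Theorems 1(b), 2(b) and 3(b) in the main paper

We first give a pointwise test for admissibility. Define
$$Lf(T)=\sum_{i\in T}\big(f(T)-f(T\setminus\{i\})\big),\qquad\gamma_m=m\big(1-(1-1/m)^a\big)=\sum_{j=0}^{a-1}(1-1/m)^j.$$
The sequence $\gamma_m$ is nondecreasing, with $1\le\gamma_m\le a$ and $a-\gamma_m\le a^2/m$.

**Lemma 5.** *Let $u$ have degree at most $M$, with $u(\emptyset)=0$. Suppose that*
$$0\le Lu(T)\le\gamma_{|T|}u(T)\quad\text{for all }T\ne\emptyset.\tag{6}$$
*Then $u$ is admissible for every $p\ge a$, even after unused variables are added.*

*Proof.* Inequality (6) implies $u\ge0$. Since $\gamma_m$ is nondecreasing, (6) is preserved by adding unused variables and by passing to $S\mapsto u(S\cap U)$. The set function of any $x\in[0,1]^n$ is an average of functions of the latter kind, so it also satisfies (6).

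Averaging (6) over $|T|=m$ gives $(1-1/m)^a\bar u^{(m)}\le\bar u^{(m-1)}\le\bar u^{(m)}$. Conditions 2 and 3 follow by iteration. ∎

A *gate of width $D$* is a nondecreasing concave function $g:\{0,\dots,D\}\to[0,1]$ with $g(0)=0$, whose differences $g_j=\Delta^jg(0)$ satisfy $|g_j|\le1$. The set function $g(|T|)$ has interactions $g_{|S|}$, and concavity gives $0\le Lg\le g$. For example, the *OR gate* $g(j)=\min\{j,1\}$ has $g_j=(-1)^{j-1}$ for $j\ge1$, and degree $D$. The next gate has degree only $O(\sqrt D)$.

**Lemma 6.** *For $d\ge k\ge2$, there is a gate of width $D=18kd^2$ and degree at most $3d$ such that $(-1)^{j-1}g_j\ge c_k$ for $1\le j\le k$.*

*Proof.* For $s\in[0,1]$, let
$$G(s)=\frac1Z\int_0^1\min\{s,r\}F_d(r)^3\,dr,\qquad Z=\int_0^1rF_d(r)^3\,dr\le\tfrac32d^{-4}.$$
Then $G''=-F_d^3/Z$. Thus $G$ is a concave polynomial of degree at most $3d$, and it increases from $0$ to $1$. Put $g(j)=G(j/D)$.

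By the mean value theorem for differences, $g_j=D^{-j}G^{(j)}(s_j)$ for some $s_j\in[0,j/D]$. Repeated use of (F1) gives $|g_j|\le(18d^2/D)^j\le1$. Also,
$$g_1\ge Z^{-1}(2/3)^3\int_0^{1/D}r\,dr\ge c_k.$$

Now let $2\le j\le k$ and $l=j-2$. Then $s_j\le d^{-2}$, which lies to the left of all zeros $t_i$ of $F_d$. The product formula in (F5) gives
$$(-1)^l(F_d^3)^{(l)}(s_j)=l!\,F_d(s_j)^3E_l.$$
Here $E_l$ is the $l$-th elementary symmetric polynomial of the positive numbers $1/(t_i-s_j)$, each listed three times. Since $t_i\le(\pi k/d)^2$ for $i\le l$, we have $E_l\ge(d/(\pi k))^{2l}$. Hence $(-1)^{j-1}G^{(j)}(s_j)\ge c_kd^{2j}$, as required. ∎

**Lemma 7.** *Let $a\ge2$ and $h\ge k\ge2a+2$. There is a homogeneous multilinear polynomial $Q$ of degree $k$ in $h$ variables, with coefficients in $\{0,\pm1\}$ and at least $c_kh^{2a-1}$ monomials, such that*
$$|Q(T)|\le|T|+\frac1h\binom{|T|}{a+1}\quad\text{for all }T.\tag{7}$$

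*Proof.* Put $\kappa=(a+1)^{-(a+1)}$ and $\rho=e^{-4}\kappa^2h^{2a-1-k}$. Include each monomial independently with probability $\rho$, with an independent uniform sign.

If $|T|<k$, then $Q(T)=0$. Fix $T$ of size $m\ge k$, and put
$$\ell=\log(eh/m),\qquad\lambda=\max\{1,\kappa m^a/h\},\qquad s=(\ell+3)/\lambda.$$
Since $k\ge2a+2$ and $\lambda\ge1$,
$$\rho\binom mk\le\frac{e^{-4}\kappa^2m^{2a+2}}{h^3}\le\frac{e^{-4}\lambda^2m^2}h,\qquad\cosh s-1\le\frac{e^{\ell+3}}{\lambda^2}=\frac{e^4h}{m\lambda^2}.$$
Thus $\mathbb Ee^{\pm sQ(T)}\le\exp\big(\rho\binom mk(\cosh s-1)\big)\le e^m$, and
$$\Pr(|Q(T)|>m\lambda)\le2e^{-m\ell-2m}.$$
There are at most $e^{m\ell}$ sets of size $m$, and $m\lambda\le m+\binom m{a+1}/h$. So (7) fails with probability at most $2\sum_{m\ge6}e^{-2m}<1/4$.

The number of monomials is binomial, with mean $\rho\binom hk\ge c_kh^{2a-1}$. If this mean is at least $8$, Chebyshev's inequality shows that the count reaches half its mean with probability at least $1/2$. Some outcome then has both properties. Otherwise $h\le C_k$, and a single monomial suffices. ∎

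We now assemble the networks. Take $h$ disjoint blocks $N_1,\dots,N_h$ of size $D$, and a gate $g$ of width $D$. For a subset $T$ of their union, write
$$m=|T|,\qquad y_r=g(|T\cap N_r|).$$
Let $e_j(y)$ be the $j$-th elementary symmetric polynomial, and put $\beta=2^{a-1}(a^2+1)$. For $a=1$, define $u_{\rm I}=e_1(y)$. For $a\ge2$, define
$$u_{\rm I}=e_a(y)+\beta m^{a-1}.$$
For $a\ge2$ and $Q$ as in Lemma 7, define also
$$u_{\rm II}=m^a+\beta m^{a-1}+e_a(y)-\frac{e_{a+1}(y)}h+\frac{Q(y)}{6k^2}.$$

**Lemma 8.** *The functions $u_{\rm I}$ and $u_{\rm II}$ satisfy (6), and each has $I_{\max}\le C_a$.*

*Proof.* Let $\Psi$ be multilinear in $y$. Expanding each $y_r$ gives the following rule.

$(*)$ The interaction of $\Psi(y)$ on $S$ is the coefficient of $\Psi$ on the set of blocks met by $S$, multiplied by $\prod_rg_{|S\cap N_r|}$ over those blocks.

The terms $m^a$ and $m^{a-1}$ have interactions of order at most $a$ and magnitude at most $C_a$. Together with $(*)$, this bounds $I_{\max}$.

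Removing one variable changes only one $y_r$. Therefore
$$L[\Psi(y)]=\sum_r\ell_r\,\partial_r\Psi(y),\qquad\text{where }\ell_r:=Ly_r\in[0,y_r].\tag{8}$$
In particular, $0\le Le_a\le ae_a$. This proves (6) for $a=1$.

Let $a\ge2$, and write $\Gamma f=\gamma_mf-Lf$. We must show that $Lu\ge0$ and $\Gamma u\ge0$. If $m=1$, then $Lu=u\ge0$ and $\Gamma u=0$. For $m\ge2$, direct calculation gives
$$Lm^a\ge m^a,\qquad\Gamma m^a=0,\qquad Lm^{a-1}\ge0,\qquad\Gamma m^{a-1}=(m-1)^{a-1}\ge2^{1-a}m^{a-1}.$$
Since $e_1(y)\le\min\{m,h\}$, we have $e_a\le m^a$. Thus $\Gamma e_a\ge-(a-\gamma_m)e_a\ge-a^2m^{a-1}$. The choice of $\beta$ now proves (6) for $u_{\rm I}$.

For $u_{\rm II}$, put $\psi=e_a-e_{a+1}/h$. The inequality $e_{j+1}\le he_j$ holds for $y$ and for every subvector of $y$. Hence $0\le\psi\le m^a$ and $\partial_r\psi\ge0$. By (8),
$$0\le L\psi\le\sum_ry_r\partial_r\psi=a\psi-e_{a+1}/h,$$
and so $\Gamma\psi\ge e_{a+1}/h-a^2m^{a-1}$.

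Put $u_0=m^a+\beta m^{a-1}+\psi$ and $E=m+e_{a+1}(y)/h$. Then $E\le2m^a$, and the estimates above give
$$Lu_0\ge E/2,\qquad\Gamma u_0\ge E.$$

Averaging (7) under a product distribution shows that, whenever $0\le y'\le y$ coordinatewise,
$$|Q(y')|\le e_1(y')+e_{a+1}(y')/h\le E.$$
Apply (F1) to $s\mapsto Q(y-s\ell)$, where $\ell=(\ell_r)_r$. By (8), we get $|L[Q(y)]|\le2k^2E$, and hence $|\Gamma[Q(y)]|\le3k^2E$. Adding $Q(y)/(6k^2)$ to $u_0$ therefore preserves both inequalities. ∎

In the proofs below, we take $h=\lfloor n/D\rfloor$ and leave the remaining variables unused. Admissibility follows from Lemmas 5 and 8 once the degree is checked.

*Proof of Theorem 1(b).* Use the gate of Lemma 6 with $d=\lfloor M/(6k)\rfloor\ge k$. Then $c_kM^2\le D\le M^2/(2k)$, so $h\ge2k$. The network $u_{\rm I}$ has degree at most $3da\le M$.

By $(*)$, a $k$-set has a nonzero interaction exactly when it lies within the blocks and meets $a$ of them. That interaction has sign $(-1)^{k-a}$ and magnitude at least $c_k$. The number of such sets is at least
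$$\binom haD^{a-1}\binom D{k-a+1}\ge c_k\,n^aM^{2(k-a)}.$$
Since $I_{\max}\le C_a$, they are all salient at a threshold depending only on $k$. ∎

*Proof of Theorem 3(b).* For $a=1$, this is Theorem 1(b). For $a\ge2$, use $u_{\rm II}$ with the same gate. Its degree is at most $3dk\le M$.

For each monomial of $Q$, choose one variable from each of its $k$ blocks. Since $k>a+1$, only $Q(y)$ contributes to this interaction. Its magnitude is $g_1^k/(6k^2)\ge c_k$. The number of these sets is at least
$$c_kh^{2a-1}D^k\ge c_k\,n^{2a-1}M^{2(k+1-2a)}.\qquad∎$$

*Proof of Theorem 2(b).* For $a=1$, use $u_{\rm I}$ with the OR gate of width $M$. It has $(2^M-1)\lfloor n/M\rfloor$ interactions of magnitude $1$.

For $a\ge2$, use $u_{\rm II}$ with $k=2a+2$ and the OR gate of width $D=\lfloor M/k\rfloor$. The degree is at most $kD\le M$, and $h\ge\max\{k,n/M\}$. By $(*)$, each monomial of $Q$ yields $(2^D-1)^k\ge2^{M-2k}$ interactions of magnitude $1/(6k^2)$. Different monomials yield different sets, which gives the stated count.

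It remains to reach $\theta=1/12$ when $p=2$ and $M=6$. Take $u$ as in (1), with $Q$ from Lemma 7 for $a=2$, $k=6$ and $h=n$. Its nonzero interactions are $2$ at orders one and two, $-1/n$ at order three, and $\pm1/6$ on $\Omega(n^3)$ sets of order six. Hence $R_{1/12}=\Omega(n^3)$.

The operator $L$ multiplies a multilinear monomial by its degree. With $m=|T|$, we therefore have
$$Lu=2m^2-\frac3n\binom m3+Q,\qquad\Gamma u=m-1+\frac{1+1/m}n\binom m3-\frac{4+1/m}6\,Q.$$
By (7), $Lu\ge2m^2-m-\frac23m^2\ge0$. If $m<6$, then $Q(T)=0$, so $\Gamma u\ge0$. If $m\ge6$, the last term of $\Gamma u$ has magnitude at most
$$\frac56\Big(m+\frac1n\binom m3\Big)\le m-1+\frac1n\binom m3,$$
so again $\Gamma u\ge0$. Thus (6) holds, and Lemma 5 shows that $u$ is admissible. ∎
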